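# Taxing a Fair Economy: The Monotone Redistributions That Preserve Pure Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite economy that pays Shapley incomes has a pure Nash equilibrium, and it keeps one under a flat tax with equal rebates. We determine all continuous, monotone redistribution policies that guarantee an equilibrium in every such economy where participation never lowers output. Among those that balance the budget and preserve income ranks, they are exactly the policies that pay a basic income and tax it together with market income. The tax need not be flat. If the basic income is exempt and there are at least three agents, only a flat tax works. We also prove a converse for market pay. With at least three agents, consider continuous, efficient, strictly coalition-monotonic schemes that pay unproductive agents nothing and strictly productive agents something. The Shapley scheme is the only one that guarantees an equilibrium both untaxed and under a given flat rate strictly between zero and one. Neither anonymity nor marginality is assumed. Finally, we characterize the continuous other-regarding preferences, averse to large common losses, that preserve pure equilibria in all finite exact potential games.

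**Keywords:** Market justice; Social justice; Progressive taxation; Basic income; Shapley value; Potential games; Pure strategy Nash equilibrium.

## 1. Introduction

Income taxes are rarely flat. When their revenue is returned to the population, each person's net income depends on what everyone else earns. A tax can therefore change whether any pattern of actions is self-enforcing.

Demeze-Jouatsa, Pongou and Tondji (2021), henceforth DPT, study this issue in a *free and fair economy*. Agents choose among finitely many actions, and output is divided by the Shapley value, which their four principles of market justice single out. DPT show that a pure equilibrium always exists. They then introduce social justice through a flat tax with equal rebates, and show that existence survives. Both results give sufficient conditions only, which leaves three questions:

- **A:** Which redistribution policies keep a fair economy stable?
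- **B:** Which of them guarantee an efficient equilibrium?
- **C:** Must market pay be fair for an economy to be stable both before and after redistribution?

We study these questions in DPT's model, for technologies in which participation never lowers output. Inaction is always available, and only ordinal preferences over income matter. A policy is any continuous map from market incomes to net incomes under which a rise in one person's income benefits her and harms nobody.

Our first main result answers Question A for all such policies (Theorem 1). For those that balance the budget and preserve ranks, the answer is a formula (Corollary 1). An agent with market income $y_i$ must receive
$$y_i+t-T(y_i+t),$$
where $T$ is a common tax schedule and $t$ is the basic income that it finances. Nonlinear taxation is thus compatible with equilibrium, provided the basic income is taxable. If it is exempt and there are at least three agents, every nonlinear schedule leaves some economy without an equilibrium (Proposition 2).

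The answer to Question B is restrictive. A policy in our class guarantees a Pareto-efficient equilibrium only if it equalizes incomes completely (Theorem 2).

Our second main result addresses Question C (Theorem 3). We take at least three agents, a market scheme satisfying the continuity and monotonicity conditions of Definition 1, and a smooth, nondegenerate policy that treats equal incomes equally. We describe all such pairs that rule out cycles of deviations before and after tax. Market pay must be the egalitarian solution of Kalai and Samet (1985) in a utility scale common to all agents. Under a flat tax, existence of equilibria is enough for this conclusion, and the scheme must be the Shapley value (Corollary 2). In this class, DPT's two existence theorems together characterize their pay scheme.

Section 2 presents the model. Sections 3, 4 and 5 treat Questions A, B and C. Section 6 gives applications, including one to other-regarding preferences in potential games. Section 7 discusses earlier work, and Section 8 concludes. One proof is in the Appendix.

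## 2. A fair economy with redistribution: definitions

### 2.1 Market pay

Let $N=\{1,\dots,n\}$, with $n\ge2$. We write $\mathbf 1$ for the vector of ones, $e_i$ for the $i$th unit vector, and $y\gg0$ when all coordinates of $y$ are positive.

An *economy* consists of finite action sets $X_i$, an inaction $o_i\in X_i$ for each agent, and a technology $f:\prod_iX_i\to\mathbb R$ with $f(o)=0$. For a profile $x$, let $x^S$ be the profile in which the agents outside $S$ are made inactive, and let $x^{-i}=x^{N\setminus i}$. **Throughout, economies satisfy $f(x)\ge f(x^{-i})$ for all $x$ and $i$.** An economy is *strictly productive* if this inequality is strict whenever $x_i\ne o_i$.

Each profile defines a cooperative game $v_x(S)=f(x^S)$. It belongs to the set $\mathcal V$ of monotone games on $N$. The interior $\mathcal V^\circ$ of this set consists of the strictly monotone games.

**Definition 1.** A *market scheme* is a continuous map $\phi:\mathcal V\to\mathbb R^N_+$ such that:

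1. $\sum_i\phi_i(v)=v(N)$.
2. $\phi_i(v)=0$ if $i$ adds nothing to any coalition (she is *null*), and $\phi_i(v)>0$ if she adds a positive amount to every coalition.
3. On $\mathcal V^\circ$, raising the worth of one coalition strictly raises the pay of each of its members.

Market incomes at $x$ are $y(x)=\phi(v_x)$. The economy is *fair* if $\phi$ is the Shapley value.

The definition allows discrimination. For example, it covers all weighted Shapley values with positive weights. It also covers the following known construction (Kalai and Samet, 1985; Hart and Mas-Colell, 1989).

**Proposition 1.** *Let $h:\mathbb R_+\to\mathbb R_+$ be continuous and strictly increasing, with $h(0)=0$. For each $v\in\mathcal V$ there is a unique monotone set function $P_v$ with $P_v(\emptyset)=0$ and*
$$\sum_{i\in S}h^{-1}\big(P_v(S)-P_v(S\setminus i)\big)=v(S)\quad\text{for all }S.\tag{1}$$
*The formula $\phi_i^h(v)=h^{-1}(P_v(N)-P_v(N\setminus i))$ defines a market scheme, which is the Shapley value when $h$ is linear. In every economy paid by $\phi^h$, there is a function $P$ such that*
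$$h(y_i(x))=P(x)-P(x^{-i}).\tag{2}$$
*Conversely, if the technology of an economy has the form $f(x)=\sum_ih^{-1}(P(x)-P(x^{-i}))$, then (2) holds for that $P$.*

*Proof.* See the Appendix.

### 2.2 Redistribution

**Definition 2.** A *policy* is a continuous map $R:\mathbb R_+^N\to\mathbb R_+^N$ satisfying:

- **Monotonicity.** If $y'\ge y$, then $R_i(y')\ge R_i(y)$ for all $i$, strictly if $y_i'>y_i$.
- **Normalization.** $R(s\mathbf 1)=s\mathbf 1$ for all $s\geq 0$.

It is *balanced* if $\sum_iR_i(y)=\sum_iy_i$. It is *rank-preserving* if $y_i>y_j$ implies $R_i(y)>R_j(y)$.

Normalization does not restrict ordinal preferences, since we can replace $R_i(y)$ by the number $s$ with $R_i(s\mathbf 1)=R_i(y)$. A policy can therefore also describe altruistic utilities. DPT's policy is the *flat tax*
$$R_i(y)=(1-\tau)y_i+\frac{\tau}{n}\sum_ky_k .$$

Under $R$, agent $i$'s payoff at $x$ is $R_i(y(x))$. *Equilibrium* always means pure Nash equilibrium. A *cycle of deviations* is a closed sequence of strictly profitable unilateral switches. A finite game without such a cycle has an equilibrium.

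**Definition 3.** A policy is *stable* if every fair economy has an equilibrium under it.

**Example 1.** Two agents pay 50% tax on income above 100, and the revenue is returned in equal, untaxed parts. Table 1 gives output and net incomes. At $(a_2,b_1)$, for instance, Shapley incomes are $(140,240)$, taxes are $(20,70)$, and each rebate is 45.

| | $o_2$ | $b_1$ | $b_2$ |
|---|---|---|---|
| $o_1$ | 0; (0, 0) | 100; (0, 100) | 200; (25, 175) |
| $a_1$ | 100; (100, 0) | 328; (164, 164) | 268; (105, 163) |
| $a_2$ | 0; (0, 0) | 380; (165, 215) | 320; (100, 220) |

*Table 1: A fair economy with no equilibrium after tax*

Every cell admits a profitable deviation. Now keep the schedule but count the rebate as taxable income. Net incomes at $(a_1,b_2)$ and $(a_2,b_2)$ become $(109,159)$ and $(110,210)$, and $(a_2,b_1)$ is an equilibrium.

## 3. Equilibrium existence under redistribution

### 3.1 The stable policies

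An open set $O\subseteq(0,\infty)$ divides $(0,\infty)$ into *layers*: the component intervals of $O$, and the single points outside $O$.

**Definition 4.** A policy $R$ is a *uniform-grant policy* if there are an open set $O\subseteq(0,\infty)$ and a continuous function $\psi:O\to\mathbb R$, strictly monotone on each component, such that for every $y\gg0$:

1. the numbers $R_1(y),\dots,R_n(y)$ lie in the same layer;
2. if that layer is a component of $O$, then $\psi(R_i(y))-y_i$ is the same for all $i$.

One can read $\psi(u)$ as the gross income needed to be left with $u$. The common value in condition 2 is then a grant received by everyone. Equal division has $O=\emptyset$, and a flat tax with $\tau<1$ has $\psi(u)=u/(1-\tau)$.

**Theorem 1.** *For any policy $R$, the following are equivalent:*

1. *$R$ is stable.*
2. *No fair economy has a cycle of deviations under $R$.*
3. *$R$ is a uniform-grant policy.*

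In particular, a stable policy treats equal incomes equally, although Definition 2 requires this only when all incomes are equal.

**Corollary 1.** *A balanced, rank-preserving policy is stable if and only if it has the following form. There is an increasing bijection $g:J\to(0,\infty)$, with $J=(0,\infty)$ or $J=\mathbb R$, such that $T(z)=z-g(z)$ is nondecreasing and, for all $y\gg0$,*
$$R_i(y)=y_i+t-T(y_i+t),\qquad\text{where}\quad nt=\sum_kT(y_k+t).\tag{3}$$
*Every such $g$ defines a policy.*

The case $J=(0,\infty)$ is an ordinary income tax with $t\ge0$. When $J=\mathbb R$, the number $t$ may be negative.

### 3.2 Proof of the characterization

Fix two agents $i\neq j$ and let $d(y)=y_j-y_i$. Four vectors $y^{ab}$, with $a,b\in\{1,2\}$, form a *square* if
$$d(y^{11})+d(y^{22})=d(y^{12})+d(y^{21}).$$
We first show that every small square occurs in an economy where nobody wants to be inactive.

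**Lemma 1.** *Every $y^0\gg0$ has an open neighborhood, called a test neighborhood, in which each square is realized by a fair economy as follows:*

1. *Agents $i$ and $j$ have two active actions each, indexed by $a$ and $b$. Every other agent has one.*
2. *Incomes at the four fully active profiles are the vectors $y^{ab}$.*
3. *When an inactive agent becomes active, her income and the incomes of all active agents strictly rise.*

*In this economy, inaction is strictly dominated under every policy.*

*Proof.* Choose $M>\max_ky^0_k$ and set $\hat P(S)=M\prod_{k\notin S}(1-y_k^0/M)$. For $l\in S$,
$$\hat P(S)-\hat P(S\setminus l)=y_l^0\prod_{k\notin S}(1-y_k^0/M).$$
This is positive and strictly increasing in $S$.

Given a square, write $d(y^{ab})=q_b-p_a$, with $p_1=M-y_j^0$. At the fully active profile $x$ indexed by $(a,b)$, define
$$P(x)=p_a+y_j^{ab}=q_b+y_i^{ab},\qquad P(x^{-k})=P(x)-y_k^{ab}.$$
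This is consistent: $P(x^{-i})=q_b$ does not depend on $a$, and $P(x^{-j})=p_a$ does not depend on $b$. At profiles with at least two inactive agents, let $P$ be $\hat P$ of the active set.

As the square shrinks to $y^0$, the function $P$ tends to $\hat P$. For small squares, its increments therefore satisfy property 3. The technology $f(x)=\sum_k[P(x)-P(x^{-k})]$ is then strictly productive, and by Proposition 1 these increments are its Shapley incomes. The last assertion follows from Monotonicity. ∎

**Lemma 2.** *Let $R$ be stable, and take a square in a test neighborhood. If*
$$R_i(y^{11})=R_i(y^{21}),\qquad R_j(y^{11})=R_j(y^{12}),\qquad R_i(y^{12})=R_i(y^{22}),$$
*then $R_j(y^{21})=R_j(y^{22})$.*

*Proof.* Suppose not. List the cells along the chain $21,11,12,22$, or its reverse, as $A,B,C,D$, so that $j$ strictly prefers $A$ to $D$.

Adding a positive multiple of $\mathbf 1$ to a cell preserves the square condition and strictly raises all payoffs there. Add a small multiple to $D$, a much smaller one to $C$, and a still smaller one to $B$. Then $A\to B\to C\to D\to A$ is a cycle of deviations. The economy of Lemma 1 has no equilibrium, a contradiction. ∎

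*Proof of Theorem 1.* Clearly 2 implies 1.

**3 implies 2.** Suppose that a cycle exists. By continuity, its switches remain profitable if we add a small $\varepsilon>0$ to every income, so we may apply Definition 4.

The layer containing all net incomes cannot fall at a profitable switch. It is therefore constant along the cycle, and it is not a single point. Write $\psi(R_i)=y_i(x)+\varepsilon+t(x)$. By (2), a switch by $i$ changes $\psi(R_i)$ by the change in $P+t$. Hence $P+t$ moves strictly in the same direction at every switch, which is impossible.

**1 implies 3.** Fix $i\ne j$. For $z\in\mathbb R^N$, let $Y(z,u)$ be the positive vector on the line $z+\mathbb R\mathbf 1$ at which $R_i=u$, when there is one. Since $R_i$ is continuous and strictly increasing along the line, $Y$ is well defined and continuous on an open domain.

For $y\gg0$ and $\lambda\in[0,1]$,
$$\lambda y+(1-\lambda)(\min_k y_k)\mathbf 1\ \le\ y\ \le\ \lambda y+(1-\lambda)(\max_k y_k)\mathbf 1 .$$
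Thus $Y(\lambda y,R_i(y))$ exists. As $\lambda$ falls from 1 to 0, it moves from $y$ to $R_i(y)\mathbf 1$ within the cube $[\min_k y_k,\max_k y_k]^N$. We call this *$i$'s path from $y$*, and define $j$'s path in the same way.

For $u>0$ and small $s$, put
$$F_s(u)=R_j\big(Y(se_j,u)\big).$$
This function is continuous in $(s,u)$, and $F_0(u)=u$.

*Step 1. Every $y\gg0$ has a neighborhood in which*
$$R_j(y')=R_j(y'')\quad\Longrightarrow\quad R_i(y'')=F_{d(y')-d(y'')}\big(R_i(y')\big).\tag{4}$$

Let $u'=R_i(y')$, $u''=R_i(y'')$ and $s=d(y')-d(y'')$. Define
$$A(\lambda)=Y(\lambda y''+y'-y'',u'),\qquad B(\lambda)=Y(\lambda y'',u'').$$
Then $A(1)=y'$, $B(1)=y''$, and $d(A(\lambda))-d(B(\lambda))=s$.

Partition $[0,1]$ so finely that consecutive points of $i$'s path from $y$ lie in a common test neighborhood. When $y'$ and $y''$ are close to $y$, the four vectors $A(\lambda),B(\lambda),A(\mu),B(\mu)$ at consecutive partition points are defined and lie in that neighborhood too. They form a square, and $R_i$ is constant along each of $A$ and $B$.

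Lemma 2 therefore carries the equality $R_j(A)=R_j(B)$ from $\lambda=1$ to $\lambda=0$. Since $B(0)=u''\mathbf 1$, we obtain $R_j(A(0))=u''$.

The vectors $A(0)$ and $Y(se_j,u')$ are both near $R_i(y)\mathbf 1$, and they have the same values of $R_i$ and $d$. Lemma 2, with three cells equal, shows that they have the same value of $R_j$. This proves (4).

*Step 2. Construction of $O$ and $\psi$.*

Fix $u>0$, and take $w$ near $u$ and $r,s$ near 0. Let $y'=Y((r+s)e_j,w)$. Let $y''$ be the point of $re_j+\mathbb R\mathbf 1$ with $R_j(y'')=R_j(y')$. By (4), $R_i(y'')=F_s(w)$. Hence
$$F_r(F_s(w))=F_{r+s}(w).\tag{5}$$

Let $O$ be the set of $u$ for which $s\mapsto F_s(u)$ is constant on no neighborhood of 0. For $u\in O$, this map is injective near 0. Otherwise $F_r(u)=F_{r'}(u)$ for arbitrarily small $r\neq r'$. Applying $F_{s-r}$ gives $F_s(u)=F_{s+r'-r}(u)$ on a fixed interval around 0, and a continuous function with arbitrarily small periods is constant.

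Let $\psi_u$ be the local inverse of this map. It is continuous and strictly monotone, and (5) gives
$$\psi_u(F_s(w))=\psi_u(w)+s$$
for $w$ near $u$ and small $s$. It follows that $O$ is open, and that $\psi_w-\psi_u$ is constant near $w$. On each component of $O$, these functions can therefore be joined, after adding constants, into one continuous, strictly monotone function $\psi$. It satisfies
$$\psi(F_s(u))=\psi(u)+s\quad\text{for }u\in O\text{ and small }s.\tag{6}$$

*Step 3. The conditions of Definition 4 hold for the pair $i,j$.*

Take $y\gg0$, and let $u(\lambda)$ be the value of $R_i$ along $j$'s path from $y$. Thus $u(1)=R_i(y)$ and $u(0)=R_j(y)$. By (4),
$$u(\mu)=F_{(\lambda-\mu)d(y)}\big(u(\lambda)\big)\quad\text{for }\mu\text{ near }\lambda .$$
In particular, $u(\cdot)$ is locally constant wherever it lies outside $O$. The set $\{\lambda:u(\lambda)\notin O\}$ is therefore both open and closed.

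If this set is $[0,1]$, then $R_i(y)=R_j(y)\notin O$. If it is empty, the path stays in one component of $O$, and (6) shows that $\psi(u(\lambda))+\lambda d(y)$ is constant. Hence $\psi(R_i(y))-y_i=\psi(R_j(y))-y_j$.

*Step 4. One choice of $O$ and $\psi$ serves all agents.*

Keep $i$ fixed and let $k\neq i,j$. Step 3 for the pair $j,k$ shows that $y_j=y_k$ implies $R_j(y)=R_k(y)$. Apply (4) to $y'=Y(s(e_j+e_k),u)$ and $y''=R_j(y')\mathbf 1$, once for $j$ and once for $k$. The pairs $(i,j)$ and $(i,k)$ then have the same $F_s(u)$ for small $s$. They consequently have the same $O$ and, up to a constant on each component, the same $\psi$. ∎

*Proof of Corollary 1.* A policy of the form (3) is a uniform-grant policy with $\psi=g^{-1}$.

Conversely, let $R$ be stable, balanced and rank-preserving. At $Y(se_j,u)$ with small $s>0$, we have $R_j>R_i=u$. Hence $O=(0,\infty)$ and $\psi$ is increasing.

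At $u\mathbf 1+se_j$ with any $s>0$, Monotonicity gives $R_k\ge u$ for all $k$, so balance gives $R_j\le u+s$. Thus
$$\psi(u+s)-\psi(u)\ge\psi(R_j)-\psi(R_i)=s .$$
After adding a constant, the range $J$ of $\psi$ is $(0,\infty)$ or $\mathbb R$. Set $g=\psi^{-1}$. The inequality says that $T$ is nondecreasing, and balance gives the equation for $t$.

Finally, take any such $g$, with $g(0)=0$ if $J=(0,\infty)$. For $y\ne0$, the equation $\sum_kg(y_k+t)=\sum_ky_k$ has a unique solution $t(y)$. It is continuous, and it is nondecreasing because $T$ is. Together with $R(0)=0$, this defines a policy. ∎

## 4. Equilibrium efficiency under redistribution

DPT show that each economy has a Pareto-efficient equilibrium once the flat rate is high enough. The required rate depends on the economy. The next result shows that no policy short of full equalization removes this dependence.

**Theorem 2.** *A policy guarantees a Pareto-efficient equilibrium in every fair economy if and only if $R_1=\dots=R_n$. The only balanced policy of this kind is equal division.*

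*Proof.* If all agents have the same payoff, its maximizer is an efficient equilibrium.

Otherwise, suppose that $R$ is stable. By Theorem 1 and continuity, $O$ contains a point $u$. Choose a small $s\ne0$, positive if $\psi$ increases near $u$ and negative if it decreases.

Let $y^{12}\in se_j+\mathbb R\mathbf 1$ and $y^{21}\in se_i+\mathbb R\mathbf 1$ be the points at which $R_i+R_j=2u$. Then $R_i<u<R_j$ at $y^{12}$, and $R_j<u<R_i$ at $y^{21}$. Put $y^{22}=u\mathbf 1$ and $y^{11}=(u+\varepsilon)\mathbf 1$.

These vectors form a square. For small $\varepsilon>0$, both agents strictly prefer action 2 whenever everyone is active in the economy of Lemma 1. The unique equilibrium gives everyone $u$, whereas cell 11 gives everyone $u+\varepsilon$. ∎

## 5. From social justice to market justice

We now let the market scheme be unknown. Equilibrium existence without taxes does not force fairness. Weighted Shapley values give weighted potential games, and (2) makes $P$ an ordinal potential under every $\phi^h$. Adding a redistribution changes this.

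**Definition 5.** Let $n\ge3$. A policy is *regular* if:

1. $y_i=y_j$ implies $R_i(y)=R_j(y)$;
2. $R$ is continuously differentiable on $\mathbb R_+^N$, and all its partial derivatives are positive;
3. $\partial_jR_j\,\partial_kR_i>\partial_jR_i\,\partial_kR_j$ for all distinct $i,j,k$.

Condition 3 says that $j$ gains when her income rises and $k$'s falls in proportions that leave a bystander $i$ indifferent. Flat taxes with $0<\tau<1$ are regular. We say that *work pays* under $R\circ\phi$ if inaction is strictly dominated in every strictly productive economy.

**Theorem 3.** *Let $n\ge3$, let $\phi$ be a market scheme, and let $R$ be a regular policy. The following are equivalent:*

1. *No economy has a cycle of deviations under $\phi$ or under $R\circ\phi$.*
2. *There are continuous, strictly increasing functions $h:\mathbb R_+\to\mathbb R_+$ and $\psi:(0,\infty)\to\mathbb R$, with $h(0)=0$, such that $\phi=\phi^h$ and, for all $y\gg0$,*
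$$\psi(R_1(y))-h(y_1)=\dots=\psi(R_n(y))-h(y_n).$$

*If work pays under $R\circ\phi$, they are also equivalent to:*

3. *Every economy has an equilibrium under $\phi$ and an equilibrium under $R\circ\phi$.*

*For a given $R$, at most one market scheme satisfies statement 1.*

*Proof.* Under statement 2, the function $P$ in (2) is an ordinal potential before tax. After tax, the argument for "3 implies 2" in Theorem 1 applies, with $h(y_i)$ in place of $y_i$. Thus 2 implies 1, and 1 implies 3.

Now assume statement 1, or assume statement 3 and that work pays. Let $\Pi$ denote either $\phi$ or $R\circ\phi$.

Call four games $v^{ab}\in\mathcal V^\circ$ a *square* for $i,j$ if $v^{1b}$ and $v^{2b}$ agree on coalitions without $i$, and $v^{a1}$ and $v^{a2}$ agree on coalitions without $j$. With the action sets of Lemma 1, the formula $f(x^S)=v^{ab}(S)$ defines a strictly productive economy. Before tax, inaction is strictly dominated in it by Definition 1. Under either assumption, its four fully active profiles therefore cannot form a cycle under $\Pi$.

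Raising $v^{ab}(N)$ preserves the square and strictly raises all payoffs in that cell. The proof of Lemma 2 thus applies to $\Pi$: three indifferences around a square imply the fourth. Taking three cells equal gives:

> **(∗)** If $v,v'\in\mathcal V^\circ$ differ only on coalitions containing both $i$ and $j$, and $\Pi_i(v)=\Pi_i(v')$, then $\Pi_j(v)=\Pi_j(v')$.

*Step 1. Incomes can be varied one at a time.*

Every $y\gg0$ equals $\phi(v)$ for some $v\in\mathcal V^\circ$. Indeed, identify the additive games of a given positive total worth with a simplex. The map $\phi$ sends each face of this simplex into itself, so it is onto, by a standard consequence of Brouwer's theorem. A preimage of an interior point is interior.

Fix $v\in\mathcal V^\circ$, let $y=\phi(v)$, and fix an agent $k$. Change $v(N)$ by a small $\eta$, and adjust $v(N\setminus k)$ to restore the income of one agent $i\ne k$. This is possible by continuity and strict monotonicity. By (∗), all incomes except $k$'s are restored. The resulting game $v^{k,\eta}$ has incomes $y+\eta e_k$.

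*Step 2. The policy determines how additional output is shared.*

Let $v^c$ be $v$ with $v(N)$ changed by $c$, and let $y^c=\phi(v^c)$. The vectors $(y^c-y)/c$ lie in the unit simplex. Let $\xi$ be any limit point as $c\to0$, and put $\zeta=DR(y)\xi\gg0$.

For distinct $i,j,k$, choose $\eta=O(c)$ with $R_i(y+\eta e_k)=R_i(y^c)$. Applying (∗) after tax to $v^c$ and $v^{k,\eta}$ gives $R_j(y+\eta e_k)=R_j(y^c)$. In the limit,
$$\frac{\zeta_j}{\zeta_i}=\frac{\partial_kR_j}{\partial_kR_i}.$$
Hence there are numbers $\beta_k>0$ with $\partial_kR_i=\zeta_i\beta_k$ for all $i\neq k$. Define
$$\alpha_j=\partial_jR_j-\zeta_j\beta_j=\partial_jR_j-\frac{\partial_jR_i\,\partial_kR_j}{\partial_kR_i}.$$
Regularity gives $\alpha_j>0$. The equation $\zeta=DR(y)\xi$ now reads $\alpha_j\xi_j=\zeta_j(1-\beta\cdot\xi)$. Since $\xi$ lies in the simplex, it follows that $\xi\gg0$ and
$$\frac{\xi_j}{\xi_i}=\rho_{ij}(y):=\frac{\partial_kR_j}{\partial_kR_i}\cdot\frac{\alpha_i}{\alpha_j}.\tag{7}$$
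With a third agent $k$ fixed, $\rho_{ij}$ is a positive continuous function on $\mathbb R^N_+$ that depends on $R$ alone. The limit point is therefore unique, and $\partial\phi/\partial v(N)=\xi$.

*Step 3. A common scale $h$ exists.*

Let $k$ be any agent other than $i,j$, and vary the worth of $N$ starting from $v$ and from $v^{k,\eta}$. By (∗), the incomes of $i$ and $j$ trace the same curve near $(y_i,y_j)$ in both cases. Its slope is given by (7), so $\rho_{ij}(y+\eta e_k)=\rho_{ij}(y)$ for small $\eta$. By Step 1 and continuity, $\rho_{ij}$ depends only on $(y_i,y_j)$.

Differentiating $R_i=R_j$ along the hyperplane $y_i=y_j$ gives $\partial_kR_i=\partial_kR_j$ and $\alpha_i=\alpha_j$ there. Thus $\rho_{ij}(a,a)=1$. Moreover, (7) gives
$$\rho_{ij}(a,b)\,\rho_{jk}(b,c)=\rho_{ik}(a,c).$$
Taking $b=c$, and then $a=b$, shows that all the $\rho_{ij}$ are one function $\rho$.

Define $h(a)=\int_0^a\rho(s,0)\,ds$. Then $\rho(a,b)=h'(a)/h'(b)$, so $h'(y_i)\xi_i=h'(y_j)\xi_j$. Consequently,
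$$G(v)=h(\phi_j(v))-h(\phi_i(v))$$
does not depend on $v(N)$.

*Step 4. The scheme is $\phi^h$.*

Take a square near a point of $\mathcal V^\circ$. Adjust the worth of $N$ in three of its cells so that the three indifferences of Lemma 2 hold before tax. The fourth then holds too. These adjustments do not change $G$, so the original square satisfies
$$G(v^{11})+G(v^{22})=G(v^{12})+G(v^{21}).\tag{8}$$

For $v\in\mathcal V^\circ$, let $v_{p,q}(S)$ be the expected worth of $S$ when $i$ and $j$ are independently retained with probabilities $p$ and $q$. For $p,q\in(0,1]$, this game lies in $\mathcal V^\circ$. The corners of any rectangle of such parameters form a square. Equation (8) holds on small rectangles, hence on all of them by subdivision, and on $[0,1]^2$ by continuity.

Writing $v^{-j}(S)=v(S\setminus j)$, and using that null agents receive zero, we obtain
$$h(\phi_i(v))-h(\phi_i(v^{-j}))=h(\phi_j(v))-h(\phi_j(v^{-i})).\tag{9}$$
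By continuity, (9) holds on $\mathcal V$.

The scheme $\phi^h$ also satisfies (9), both sides being the same second difference of $P_v$. Induct on the number of non-null agents, starting with the zero game. By (9) and the induction hypothesis, $h(\phi_i(v))-h(\phi_i^h(v))$ is the same for all non-null $i$. Both schemes distribute $v(N)$, so this difference is zero. Thus $\phi=\phi^h$. Since $h$ was constructed from $R$, the uniqueness assertion follows.

*Step 5. The policy has the stated form.*

Let $H=\sup h\in(0,\infty]$. Apply $h$ coordinatewise to define $\tilde R=h\circ R\circ h^{-1}$ on $[0,H)^N$. It is continuous, monotone and normalized.

In Lemma 1, use the technology $f(x)=\sum_kh^{-1}(P(x)-P(x^{-k}))$. Under $\phi^h$, it realizes any small square as the vectors $h(y)$, with inaction strictly dominated. Lemma 2 therefore holds for $\tilde R$.

The proof of "1 implies 3" in Theorem 1 uses only small neighborhoods of the compact cubes $[\min_k y_k,\max_k y_k]^N$. It thus applies on $(0,H)^N$, and shows that $\tilde R$ satisfies Definition 4 there, for some $O$ and $\tilde\psi$.

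On the diagonal, $\partial_j(R_j-R_i)=\alpha_j>0$. Together with equal treatment, this makes $R$ rank-preserving near the diagonal. As in Corollary 1, $O=(0,H)$ and $\tilde\psi$ is increasing. Take $\psi=\tilde\psi\circ h$. ∎

**Corollary 2.** *Let $n\ge3$ and fix $\tau\in(0,1)$. A market scheme guarantees an equilibrium in every economy, both untaxed and under the flat tax $\tau$, if and only if it is the Shapley value.*

*Proof.* The flat tax is regular. Work pays, because entry in a strictly productive economy raises both the entrant's income and total output. In (7) we have $\rho\equiv1$, so $h$ is linear. Conversely, the Shapley value and the flat tax satisfy statement 2 of Theorem 3. ∎

A Shapley value with unequal weights thus guarantees an equilibrium without taxes, but loses that guarantee under every flat rate in $(0,1)$.

## 6. Some applications

### 6.1 A tax-exempt basic income

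Let $T:\mathbb R_+\to\mathbb R_+$ be nondecreasing, with $T(0)=0$, and let $g(z)=z-T(z)$ be strictly increasing. Returning the revenue in untaxed equal parts gives the policy
$$R_i(y)=g(y_i)+\frac1n\sum_kT(y_k).\tag{10}$$

**Proposition 2.** *For $n\ge3$, the policy (10) is stable if and only if $T$ is linear.*

*Proof.* A linear $T$ gives a flat tax. Conversely, suppose that (10) is stable and $T\not\equiv0$. By Corollary 1, there is a continuous increasing $\psi$ with $\psi(R_j)-\psi(R_i)=y_j-y_i$.

Fix $y_i=u$ and $y_j=u+s$, and vary the other incomes. The difference $r=R_j-R_i=g(u+s)-g(u)$ stays fixed, while $R_i$ covers the interval
$$g(u)+\frac{T(u)+T(u+s)}n+(0,L),\qquad L=\frac{n-2}{n}\sup T>0 .$$
Thus $\psi(w+r)-\psi(w)$ is constant in $w$ on this interval. Letting $s\downarrow0$ shows that $\psi$ is affine on $g(u)+2T(u)/n+(0,L)$. These open intervals cover $(0,\infty)$ as $u$ varies. Hence $\psi$ is affine, and so is $g$. ∎

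Three agents are needed. For $n=2$, the choice $g=\log\cosh$ gives a uniform-grant policy with $\psi=\log\sinh$.

When $n\ge3$ and $T$ is continuously differentiable with $0<T'<1$, the policy (10) is regular. By Theorem 3, exactly one market scheme then rules out cycles before and after tax, namely $\phi^g$.

### 6.2 Teamwork with effort costs

In DPT's teamwork application, each active action has a nonnegative cost that is subtracted from the agent's pay. Guaranteeing an equilibrium for all such costs is more demanding than stability.

**Proposition 3.** *A balanced, rank-preserving policy guarantees an equilibrium in every fair economy and for all such costs if and only if it is a flat tax.*

*Proof.* Under a flat tax, $(1-\tau)P+\tau f/n$ minus total cost is an exact potential.

Conversely, the policy has the form (3). Fix $c\in J$. Every vector $z$ near $c\mathbf 1$ is the taxable income vector of $y=z-\frac1n\sum_kT(z_k)\mathbf 1$. The vectors $z^{ab}=c\mathbf 1+(a+b-3)re_j$ therefore give a square near $g(c)\mathbf 1$.

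Let $\Delta$ denote the alternating sum over the four cells. Then
$$\Delta R_i=0,\qquad\Delta R_j=g(c+r)+g(c-r)-2g(c).$$
If the latter is nonzero, shift $z^{11}$ slightly along $\mathbf 1$ so that $\Delta R_i$ has the opposite sign. For each of the two agents, set the cost difference between her active actions midway between her two possible gains from switching. One agent then wants to match the other's index, and the other wants to mismatch it.

For small $r$, these costs can be small enough to leave inaction dominated, and there is no equilibrium. Hence all small second differences of $g$ vanish locally, and $g$ is affine. ∎

### 6.3 Other-regarding preferences in potential games

Monotonicity excludes envy. We can dispense with it by testing against all finite exact potential games, that is, all finite games with material payoffs $y_i(x)=P(x)-q_i(x_{-i})$. Agent $i$ now maximizes $U_i(y(x))$.

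**Theorem 4.** *Let each $U_i:\mathbb R^N\to\mathbb R$ be continuous, with $U_i(y-s\mathbf 1)\to-\infty$ as $s\to\infty$ for every $y$. The following are equivalent:*

1. *Every finite exact potential game has an equilibrium under $U$.*
2. *No such game has a cycle of deviations under $U$.*
3. *There are a linearly ordered partition of $\mathbb R^N$, a sign $\sigma=\pm1$ for each class, and a function $t:\mathbb R^N\to\mathbb R$ with the following property. Whenever $U_i(y')>U_i(y)$, either $y'$ is in a higher class than $y$, or they are in the same class and*
$$\sigma y_i'+t(y')\ge\sigma y_i+t(y).$$

Thus agents must agree on the ranking of classes and, within a class, on a single social concern $t$.

*Proof.* A *step* from $y$ to $y'$ by agent $i$ is a pair with $U_i(y')>U_i(y)$. Its *weight* is $y'_i-y_i$. A closed walk of steps changes mover at two or more positions. By continuity, perturbing the vector at one such position gives another closed walk, and can change the total weight by any sufficiently small amount.

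*3 implies 2.* A closed walk stays in one class, and $\sigma$ times its weight is nonnegative. A cycle of deviations would give a closed walk of weight zero. Perturbing one position would then give a contradiction.

*2 implies 1.* This is immediate.

*1 implies 3.* We first show that no closed walk has weight zero. Given one, merge consecutive steps by the same agent and traverse the walk twice. Give each mover a new action at each of her steps, except that her last step returns her to her first action. Agents who never move have one action.

Two of the resulting profiles differ exactly in the agents who move along the shorter arc between them. They are therefore distinct, and they differ in a single coordinate only when consecutive.

Define $P$ along this cycle by accumulating weights. At its profiles, set $q_i(x_{-i})=P(x)-y_i$, which is consistent by the preceding observation. Set all remaining values of $q_i$ to zero.

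Define $P$ at the other profiles in order of their Hamming distance from the cycle. At each of them, choose $P$ so low that some agent gains by moving closer to the cycle. The limit condition makes this possible. The resulting game has no equilibrium, a contradiction.

Now take the classes of mutual reachability by walks, and order them by a linear extension of reachability. Suppose that one class contained closed walks $W_+$ and $W_-$ of positive and negative weight. To a closed walk meeting both, attach $m$ copies of $W_+$ and enough copies of $W_-$ to keep the total weight bounded as $m\to\infty$. Perturbing each copy of $W_+$ by $O(1/m)$, away from its attachment point, would make the total zero. Hence all closed walks in a class have a common sign $\sigma$. If there are none, put $\sigma=1$.

Fix $y^0$ in the class. Let $t(y)$ be the infimum of $\sigma$ times the weight of a walk from $y$ to $y^0$, allowing the empty walk. It is finite, because a fixed return walk bounds it below. A step by $i$ within the class gives $t(y)\le\sigma(y_i'-y_i)+t(y')$, as required. ∎

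The distributional preferences $U_i=(1-\lambda)y_i+\lambda W(y)$ of Charness and Rabin (2002), with common $W$ and common $\lambda\in[0,1)$, satisfy statement 3 with one class.

The inequity-averse preferences of Fehr and Schmidt (1999) fail it when $n\ge3$, even with common envy and guilt parameters $\alpha,\beta$, provided $\alpha+\beta>0$. To see this, fix $y_j-y_i=1$. The difference $U_j-U_i$ is $1-\beta+\alpha/(n-1)$ when all others earn $y_i$, and $1+\alpha-\beta/(n-1)$ when they earn $y_j$. These numbers differ. After a translation along $\mathbf 1$, agent $i$ prefers one of the two vectors and $j$ the other, which gives a closed walk of weight zero.

## 7. Contributions to the related literature

The link between Shapley pay and potential games is due to Hart and Mas-Colell (1989), Monderer and Shapley (1996) and Ui (2000). It underlies DPT's existence results and the sufficiency parts of ours. DPT's flat tax is the egalitarian Shapley value of Joosten (1996). Theorem 1 identifies the full class of monotone policies to which it belongs.

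The closest necessity results concern cost sharing. Chen, Roughgarden and Valiant (2010) and Gopalakrishnan, Marden and Wierman (2014) show that guaranteeing pure equilibria forces generalized weighted Shapley values. Their payoffs are sums over resources, and their characterizations allow unequal weights. Our economies have no additive structure, so nonlinear schemes and policies survive, while redistribution forces equal weights. Anagnostides et al. (2026) give an example in which rescaling Shapley values to a fixed budget destroys equilibrium in a participation game with costs. Ewerhart (2020) derives necessary conditions for a given smooth game to have an ordinal potential.

Young (1988) axiomatizes equal-sacrifice taxation, and Casajus (2015) axiomatizes the flat tax with equal rebates. The formula in Theorem 3 resembles equal sacrifice, with different scales before and after tax, but here it is derived from strategic behavior. Property (∗) is analogous to the pairwise alignment that Pycia (2012) obtains from stability in coalition formation.

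Ashlagi, Krysta and Tennenholtz (2008) study equilibrium existence under particular other-regarding preferences. Hoefer and Skopalik (2012) characterize the games that retain an exact potential in every linear social context. Theorem 4 answers the reverse question, by characterizing the preferences that work for every game.

Several proof ideas are borrowed. Lemma 2 is a closure condition of the kind used in cardinal utility theory (Debreu, 1960), and (5) is the translation equation (Aczél, 1966). Equation (9) and the induction that follows it are Myerson's (1980) balanced contributions argument. The construction of $t$ in Theorem 4 is the cyclical monotonicity argument of Rochet (1987).

## 8. Conclusion

Among continuous, monotone policies that balance the budget and preserve ranks, equilibrium in all fair economies is equivalent to a common tax schedule with a taxable basic income. With at least three agents, equilibrium both before and after a flat tax at a rate in $(0,1)$ also singles out Shapley pay among the schemes of Definition 1. In that class, anonymity and marginality follow from stability.

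Two questions remain open. We do not know whether Corollary 2 holds without strict coalitional monotonicity. We also do not know whether existence alone suffices in Theorem 3 when work does not always pay.

## Appendix

**Proof of Proposition 1.** We construct $P_v(S)$ by induction on $|S|$. Let $k\in S$ maximize $P_v(S\setminus k)$. The function
$$p\longmapsto\sum_{i\in S}h^{-1}\big(p-P_v(S\setminus i)\big)$$
is continuous, strictly increasing and unbounded on its domain, which starts at $p=P_v(S\setminus k)$. At that point, its value is at most
$$\sum_{i\in S\setminus k}h^{-1}\big(P_v(S\setminus k)-P_v(S\setminus\{i,k\})\big)=v(S\setminus k)\le v(S).$$
So (1) has a unique solution, and it is continuous in $v$.

If $i$ is null, induction shows that $p=P_v(S\setminus i)$ solves (1). Hence $P_v(S)=P_v(S\setminus i)$ for all $S$, and $\phi_i^h(v)=0$.

Another induction shows that $v'\ge v$ implies $P_{v'}(S)\ge P_v(S)$, strictly if $v'$ exceeds $v$ on some subset of $S$. Changing only coalitions that contain $i$ leaves $P_v(N\setminus i)$ unchanged. This gives condition 3 of Definition 1. Comparing $v$ with the game $S\mapsto v(S\setminus i)$ gives the positivity in condition 2. Condition 1 is (1) for $S=N$.

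For $h(a)=a$, Hart and Mas-Colell (1989, Theorem A) show that the increments of the solution of (1) are the Shapley values. Rescaling $h$ does not change $\phi^h$.

In an economy, put $P(x)=P_{v_x}(N)$. Agent $i$ is null in $v_{x^{-i}}$, so $P(x^{-i})=P_{v_x}(N\setminus i)$, which gives (2). For the converse, $S\mapsto P(x^S)-P(o)$ solves (1) for $v_x$, and therefore equals $P_{v_x}$. ∎
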